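# On the Price of Output Allocation in LTI Systems: Sharp Bounds on the Decoding Window and the Noise Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies what output allocation, the masking scheme of Yang et al., costs the legitimate user. We consider controllable, left-invertible discrete-time systems with $m$ inputs and $p$ outputs, masked along a fixed subspace of dimension $p-m-k$, where $1\le k<p-m$. Over systems of order at most $n$, with $n>m$, the worst-case window needed to remove the best mask is exactly
$$\max\Big\{\Big\lceil \tfrac{n-m}{k}\Big\rceil,\ 2\Big\lfloor \tfrac{n-m}{k+1}\Big\rfloor\Big\}$$
samples. With probability at least $1/2$, a random mask can be removed by a causal stable filter of gain $O(n^{m+5}\beta^{2/(k+1)})$, where $\beta$ is a Poisson-integral index of the system and the constant depends only on $p$. We construct weakly output-redundant systems showing that no choice of mask lowers the exponent $2/(k+1)$, even with any fixed delay and any factor depending on $n$. For stable systems, the same masks raise the condition number $\kappa$ of input reconstruction to at most $O(n^{m+5}\kappa^{1+2m/(k+1)})$. This exponent of $\kappa$ is optimal when $2m$ divides $k+1$.

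**Index Terms:** Output Redundancy, System Invertibility, Minimal Bases, Fundamental Limitations, LTI Systems.

## I. Introduction

In this paper, we determine how much data and how much noise amplification a legitimate user must accept in order to undo a mask placed on the output of a linear system.

Measurements broadcast by a cyber-physical system may reveal private inputs, such as the loads in a microgrid. Yang, Gallo, Barboni, Ferrari, Serrani and Parisini [1] propose to protect them by *output allocation*. For the system
$$x^+=Ax+Bu,\qquad y=Cx, \tag{1}$$
one transmits
$$y_d=y+Dd, \tag{2}$$
where $d$ is an arbitrary disturbance. The legitimate user knows the subspace $\mathscr D=\operatorname{Im}D$, which we call the *mask*, but does not know $d$.

It is shown in [1] that the input remains recoverable only if $\dim\mathscr D\le p-m$. For strongly output-redundant (SOR) systems, where $\operatorname{rank}C=m<p$, a static projection removes a suitable mask. For minimal, left-invertible, weakly output-redundant (WOR) systems, where $\operatorname{rank}C=p>m$, a nonzero mask preserving left-invertibility is constructed in [1, Thm. 3]. Its dimension is at most $m$.

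Left-invertibility does not say how many samples the user must collect, or how strongly transmission noise is amplified. We ask how good these two figures can be made by *any* choice of $\mathscr D$. The answer depends on the number of *spare outputs*,
$$k=p-m-\dim\mathscr D .$$
Each new sample supplies $k$ more equations than unknowns, which suggests a window of about $n/k$ samples. The correct worst-case rate turns out to be $2/(k+1)$, and the same number is the exponent governing noise. All our results concern the legitimate user, and we make no claim about secrecy.

### A. Brief Literature Review

Classical inversion theory [2], [3] and its deadbeat versions [4] give delay bounds of order $n$ for a fixed system. Generic tall systems have no zeros [5], and generic FIR filter banks have short FIR inverses, whose length falls as the redundancy grows [6], [7]. These genericity results do not apply to output allocation. The system is given, and the designer chooses only a constant subspace, whose number of parameters does not grow with $n$.

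The norm of a causal inverse is the subject of the corona problem. For functions of norm at most one whose joint modulus is at least $\delta$, Bézout's identity has solutions of norm $O(\delta^{-2}\log(1/\delta))$ as $\delta\to0$, and the exponent $2$ cannot be lowered [8]. For matrices of rank $m$, a bound with exponent $m+1$ holds [9]. Fricain, Hartmann, Ross and Timotin [10] use contour integrals to obtain $O(\delta^{-2})$ for two polynomials of bounded degree. None of these exponents improves when outputs are added.

Our filter uses the classical partial-fraction solution of Bézout's identity, as in [10], and our lower bound exploits the same quadratic loss as [8]. What is new is the dependence on $k$, and the construction of systems on which the loss occurs for every mask.

### B. Contributions and outline of the paper

For controllable, left-invertible discrete-time systems and $1\le k<p-m$, we prove the following.

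1. We find the exact worst-case window of the best mask (Theorem 1). For large $n$, WOR systems attain it up to an additive constant depending on $p$ (Corollary 1).
2. We show that a random mask has, with probability at least $1/2$, a causal stable decoder with an explicit gain bound (Theorem 2). When $p\ge m+2$, this gives a quantitative form of [1, Thm. 3] for every dimension up to $p-m-1$.
3. We show that no design of $\mathscr D$ improves the exponent of $\beta$ in that bound. The same holds for the exponent of $\kappa$ when $2m$ divides $k+1$ (Theorem 3).

Section II collects preliminaries and Section III states the problem. Sections IV and V treat the window and the gain. Section VI concludes, and two probabilistic lemmas are proved in the Appendix.

## II. Notation and Preliminaries

### A. Notation

The unit delay is $\zeta$, and $G(\zeta)=\zeta C(I-\zeta A)^{-1}B$. The real rational matrices without poles in $|\zeta|\le1$, that is, the causal stable filters, form $RH_\infty$. The Euclidean norm is $|\cdot|$, the $\ell_2$ norm of a signal on $[0,t]$ is $\|\cdot\|_{[0,t]}$, and singular values are $\sigma_1\ge\sigma_2\ge\cdots$.

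Constants in $O(\cdot)$, $\lesssim$ and $\gtrsim$ depend only on $p$, unless stated otherwise. A *Gaussian* vector or matrix has independent real standard normal entries. A system specified by its transfer matrix is taken in a minimal realization.

### B. Preliminaries on Parity Checks

**Assumption 1.** The pair $(A,B)$ is controllable from the origin, and $G$ has rank $m\ge1$ over $\mathbb R(\zeta)$.

This assumption holds throughout. Observability is not needed.

A *segment* of length $T$ is a tuple $(y(t),\dots,y(t-T+1))$ produced by (1) from some initial state and input. The segments form a subspace $\mathscr B_T$. A *parity check* is a polynomial row $r=\sum_j r_j\zeta^j$ with $rG=0$. If $p>m$ and no nonzero parity check is constant, then $C$ is onto and the system is WOR.

We use Forney's minimal bases [11]. A polynomial basis $M$ of a rational row space, with rows $M_i$ of degrees $e_1\le e_2\le\cdots$, is *minimal* if $M(\lambda)$ has full rank for all $\lambda\in\mathbb C$ and the leading coefficients of its rows are independent. Equivalently, the rows, read as binary forms of degrees $e_i$, are independent at every point of $\mathbb P^1$.

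Minimal bases exist and minimize the sum of the degrees. Every polynomial row of degree less than $T$ in the space is uniquely $\sum c_iM_i$ with $\deg c_i<T-e_i$. A space and its annihilator have the same degree sum. Below, $M$ is a minimal basis of the parity checks, so it has $p-m$ rows.

**Lemma 1.** *A tuple belongs to $\mathscr B_T$ if and only if $\sum_jr_jy(t-j)=0$ for every parity check of degree less than $T$. Moreover, $\sum_ie_i\le n-m$.*

*Proof.* By controllability, each segment is the end of a trajectory starting from rest. Thus a row of degree less than $T$ annihilates $\mathscr B_T$ exactly when it annihilates $G$. A segment depends linearly on one state and $T-1$ input values. Hence $pT-\sum_i(T-e_i)\le n+m(T-1)$ for large $T$, which is the second claim. ∎

### C. Preliminaries on Chebyshev Polynomials

Put $P_0=1$, $P_1=\zeta-2$ and $P_{j+1}=(\zeta-2)P_j-P_{j-1}$. These shifted Chebyshev polynomials of the second kind are orthogonal for
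$$\mathcal L(\varphi)=\frac1{2\pi}\int_0^4\varphi(w)\sqrt{w(4-w)}\,dw .$$
For $e\ge1$, orthogonality and induction on the recurrence give, respectively,
$$\mathcal L(\varphi P_e)=\mathcal L(\varphi P_{e-1})=0\quad\text{if }\deg\varphi\le e-2, \tag{3}$$
$$P_e^2-(\zeta-2)P_eP_{e-1}+P_{e-1}^2=1. \tag{4}$$
For $s\ge0$, define
$$f_s=\operatorname{col}\big(P_e^s,\ P_e^{s-1}P_{e-1},\ \dots,\ P_{e-1}^s\big).$$
By (4), $P_e$ and $P_{e-1}$ have no common root. Hence $f_s$ has no zeros, and the $s$ rows
$$(0,\dots,0,\ P_{e-1},\ -P_e,\ 0,\dots,0) \tag{5}$$
form a minimal basis of its left kernel.

## III. Problem Formalization and the Necessity of Spare Outputs

Let $\mathscr D\subseteq\mathbb R^p$ have dimension $q=p-m-k\ge1$, and let the columns of $D$ be an orthonormal basis of it.

**Definition 1.** The *window* $\tau(\mathscr D)$ is the least $T\ge1$ with $\mathscr B_T\cap\mathscr D^T=0$, or $\infty$ if there is none.

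The condition says that $T$ consecutive samples of $y_d$ determine the corresponding samples of $y$, whatever the state, input and disturbance. If it holds for $T$, it holds for all larger $T$. A mask with finite window solves [1, Problem 2]: starting from rest, $y_d=0$ forces $y=0$, and so $u=0$ and $d=0$.

**Definition 2.** The *gain* with delay $\ell\ge0$ is
$$\gamma_\ell(\mathscr D)=\inf\{\|H\|_\infty:\ H\in RH_\infty,\ HG=\zeta^\ell G,\ HD=0\}.$$
For stable $G$, the *condition numbers* of input reconstruction, without and with the mask, are
$$\kappa=\|G\|_\infty\inf\{\|F\|_\infty:\ F\in RH_\infty,\ FG=\zeta I\},$$
$$\kappa_\ell(\mathscr D)=\|G\|_\infty\inf\{\|F\|_\infty:\ F\in RH_\infty,\ FG=\zeta^{1+\ell}I,\ FD=0\}.$$
An infimum over the empty set is $\infty$.

Thus $\gamma_\ell$ is the best $\ell_2$ gain from noise added to $y_d$ to the error in the recovered output. We compare it with the following index of the unmasked system.

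**Definition 3.** Let $\Phi$ be a rational basis of the column space of $G$ that is analytic and of full column rank on $|\zeta|\le1$. Let $\pi$ be the vector of its $m\times m$ minors, and let $\mu_\lambda$ be the Poisson measure of $\lambda$ on the unit circle. Set
$$\beta=\sup_{|\lambda|<1}\frac{\exp\int\log|\pi|\,d\mu_\lambda}{|\pi(\lambda)|}.$$

A change of basis multiplies $\pi$ by a zero-free analytic function, so $\beta$ does not depend on $\Phi$. It is finite, and $\beta\ge1$ by subharmonicity. For SOR systems, $\Phi$ can be taken constant and $\beta=1$.

If $G$ is stable and $FG=\zeta I$ with $F\in RH_\infty$, we may take $\Phi=G/\zeta$. Then $\|F\|_\infty^{-m}\le|\pi|\le\|G\|_\infty^m$ on the disc, and therefore
$$\beta\le\kappa^m. \tag{6}$$

**Problem 1.** Given $k$, determine how small $\tau(\mathscr D)$ and $\gamma_\ell(\mathscr D)$ can be guaranteed to be by the best choice of $\mathscr D$.

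An elementary observation explains why we require $k\ge1$.

**Proposition 1.** *If $p>m$, some mask with $k=0$ preserves left-invertibility. However, there is a WOR system with $m=1$ and $p=2$ for which every mask has $\tau=\infty$ and $\gamma_\ell=\infty$ for all $\ell$.*

*Proof.* Take a real $\lambda_0$ at which $G$ is finite and has rank $m$. If $\mathscr D$ is a complement of $\operatorname{Im}G(\lambda_0)$, then $[\,G\ \ D\,]$ is nonsingular.

Now let $G=\zeta\operatorname{col}(P_2(8\zeta),P_1(8\zeta))$ and $0\ne a\in\mathscr D$. Since $\mathcal L(a_2P_2-a_1P_1)=0$, this polynomial has a root in $(0,4)$. Hence $0\ne G(\lambda)\in\mathscr D$ for some $\lambda\in(0,1/2)$. The output trajectory $\lambda^{-t}G(\lambda)$ stays in $\mathscr D$, so $\tau=\infty$. The equations $HG=\zeta^\ell G$ and $HD=0$ are incompatible at $\lambda$, so $\gamma_\ell=\infty$. ∎

From now on, $1\le k<p-m$.

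## IV. The Decoding Window

For $n>m$, write
$$\nu=n-m,\qquad T^*=\max\Big\{\Big\lceil\frac\nu k\Big\rceil,\ 2\Big\lfloor\frac{\nu}{k+1}\Big\rfloor\Big\}.$$

### A. Properties of One-Dimensional Masks

Let $q=1$, so that $p=m+k+1\ge3$ and $\mathscr D=\operatorname{span}\{a\}$. Regard $v_i=M_ia$ as a binary form of degree $e_i$, for $1\le i\le k+1$.

By Lemma 1, $(d_0a,\dots,d_{T-1}a)$ is a segment exactly when the functional $\zeta^j\mapsto d_j$ annihilates every $\sum c_iv_i$ with $\deg c_i<T-e_i$. Consequently,
$$\tau(\mathscr D)\le T\iff (v_1,\dots,v_{k+1})\text{ contains all forms of degree }T-1. \tag{7}$$
The right side is a full-rank condition on a matrix linear in $a$. If it holds for one complex $a$, it holds for almost every real $a$.

**Lemma 2.** *For general $a\in\mathbb C^p$, the forms $v_1,v_2$ have no common zero in $\mathbb P^1$. If $k\ge2$ and $(e_1,e_2,e_3)=(e,e+1,e+1)$ with $e\ge2$, then also $v_3\notin(v_1,v_2)$.*

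*Proof.* The rows $M_1,M_2$ are independent at every point. The equations $v_1(\lambda)=v_2(\lambda)=0$ therefore define, as a scheme, a $\mathbb P^{p-3}$-bundle
$$\mathcal I\subset\mathbb P^1\times\mathbb P^{p-1}$$
over $\mathbb P^1$. It is smooth and irreducible of dimension $p-2$. Its projection to $\mathbb P^{p-1}$ misses a general point, which proves the first claim.

In the second case, $\mathcal I$ is the intersection of divisors of bidegrees $(e,1)$ and $(e+1,1)$. Its intersection number with $p-2$ hyperplanes of $\mathbb P^{p-1}$ is $2e+1$. By the projection formula [12], $\mathcal I$ maps onto a hypersurface $\mathcal R$ with a finite degree $j$, where
$$j\deg\mathcal R=2e+1 .$$
For general $a\in\mathcal R$, the fibre over $a$ has length $j$. That is, $\deg\gcd(v_1,v_2)=j$.

Take a general $(\lambda,a)\in\mathcal I$. Then $v_3(\lambda)\ne0$, because $M_1,M_2,M_3$ are independent at $\lambda$. Also $v_1\not\equiv0$. Indeed, the entries of $M_1$ are forms of positive degree without a common zero, so $\{a:v_1\equiv0\}$ has codimension at least two and cannot contain $\mathcal R$.

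Suppose there is a nontrivial relation $c_1v_1+c_2v_2+c_3v_3=0$, with $c_1$ a linear form and $c_2,c_3$ constants. Evaluation at $\lambda$ gives $c_3=0$. Hence $c_2\neq0$ and $v_1$ divides $v_2$. Then $j=e$ divides $2e+1$, contradicting $e\ge2$.

So no such relation exists at this $a$. The absence of a relation is a Zariski-open condition on $a\in\mathbb C^p$, which proves the second claim. ∎

**Proposition 2.** *If $q=1$ and the order is at most $n$, then $\tau(\operatorname{span}\{a\})\le T^*$ for almost every $a$.*

*Proof.* If $e_1=0$, then $v_1$ is a nonzero constant and $\tau=1$. Otherwise, Lemma 2 and the nonsingularity of the Sylvester matrix show that $(v_1,v_2)$ contains all forms of degree $e_1+e_2-1$. By (7),
$$\tau\le e_1+e_2 .$$
For $k=1$, this is at most $\nu$ by Lemma 1.

Let $k\ge2$ and $e=\lfloor\nu/(k+1)\rfloor$. We are done unless $e_1+e_2\ge2e+1$. In that case $e_2\ge e+1$, and
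$$(k+1)e+k\ \ge\ \nu\ \ge\ \sum_ie_i\ \ge\ 2e+1+(k-1)(e+1)=(k+1)e+k.$$
Equality holds throughout, so the degrees are $(e,e+1,\dots,e+1)$.

If $e=1$, then $\nu=2k+1$ and $\tau\le3=\lceil\nu/k\rceil$.

If $e\ge2$, we use the fact that the quotient by two coprime binary forms of degrees $e$ and $e+1$ is a Gorenstein ring [13, Ch. 21]. Its component of degree $2e-1$ is one-dimensional and lies in every nonzero ideal. By Lemma 2, $v_3$ is nonzero in the quotient by $(v_1,v_2)$. Thus $(v_1,v_2,v_3)$ contains all forms of degree $2e-1$, and $\tau\le2e$. ∎

### B. Design of $\mathscr D$ and the Exact Worst Case

For general $q$, take $\mathscr D=\operatorname{Ker}N$, where $N$ is a Gaussian $(m+k)\times p$ matrix. This mask is uniformly distributed. We analyze it by recovering one further output combination at a time.

Let $\rho_1,\dots,\rho_p$ be independent Gaussian rows, independent of $N$. By rotational invariance,
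$$\operatorname{col}(N,\rho_i)\ \text{ has the same law as }\ QN', \tag{8}$$
where $N'$ is Gaussian with $m+k+1$ rows and $Q$ is an independent Haar-distributed orthogonal matrix. Let $a^\top$ be the last row of $Q$. Then $a$ is uniform on the sphere and independent of $N'$, and the other rows of $Q$ have kernel $\operatorname{span}\{a\}$. Almost surely, the system $(N'C,A,B)$ satisfies Assumption 1.

**Theorem 1.** *Let $n>m$ and $1\le k<p-m$.*

*(a) For every system of order at most $n$, almost every mask of dimension $q=p-m-k$ has $\tau(\mathscr D)\le T^*$.*

*(b) There is a stable minimal system of order at most $n$ for which every mask of that dimension has $\tau(\mathscr D)\ge T^*$. If $q=1$ and $n\ge p$, it can be chosen WOR.*

*Proof.* (a) Suppose the first $m+k$ rows of $QN'$ annihilate all samples of a segment $y$ of length $T^*$. Then $N'y$ is a segment of $(N'C,A,B)$ with samples in $\operatorname{span}\{a\}$. By Proposition 2, almost surely every such segment $N'y$ is zero.

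By (8), it follows almost surely that $Ny=0$ implies $\rho_iy=0$, for all $y\in\mathscr B_{T^*}$ and all $i$. The rows $\rho_i$ are almost surely independent, so $y=0$.

(b) Let $f$ be a nonzero polynomial column with $k+2$ entries and degree at most $\nu$. Let $G$ be $\zeta\operatorname{diag}(f,I_{m-1})$ followed by $q-1$ zero rows. Its order is at most $(\nu+1)+(m-1)=n$. Every mask of dimension $q$ contains a vector $a\ne0$ supported on the first $m+k+1$ coordinates. It therefore suffices to treat $q=1$. Put $e=\lfloor\nu/(k+1)\rfloor$.

First choose $e_1,\dots,e_{k+1}\in\{e,e+1\}$ with sum $\nu$, and take
$$f=\operatorname{col}(1,\zeta^{e_1},\zeta^{e_1+e_2},\dots,\zeta^\nu).$$
The checks $\zeta^{e_i}y_i-y_{i+1}$ form a minimal basis. Counting dimensions in (7), $\tau\le T$ requires $\sum_i\max(T-e_i,0)\ge T$. This forces $T\ge e+1$, and then $(k+1)T-\nu\ge T$. Hence $\tau\ge\lceil\nu/k\rceil$.

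Next, if $e\ge1$, take $f=f_{k+1}$. The rows (5), padded with zeros, form a minimal basis. For a parity check $r$ of degree at most $2e-2$, the polynomial $ra$ is a combination of $P_e$ and $P_{e-1}$ with coefficients of degree at most $e-2$. By (3), $\mathcal L(ra)=0$. Lemma 1 shows that
$$y(t-j)=\mathcal L(\zeta^j)\,a,\qquad 0\le j\le2e-2, \tag{9}$$
is a segment. It is nonzero, so $\tau\ge2e$.

One of these two systems attains $T^*$. If $q=1$ and $n\ge p$, then $e\ge1$ and neither has a nonzero constant parity check. ∎

**Remark 1.** All moments $\mathcal L(\zeta^j)$ are positive. Thus, for the second system, $2e-1$ consecutive masked samples do not determine even one of the corresponding samples of $y$.

*Strategy for removing the mask.* For $T\ge\tau(\mathscr D)$, apply to the last $T$ samples of $y_d$ a linear projection onto $\mathscr B_T$ whose kernel contains $\mathscr D^T$. For SOR systems and $T=1$, this is the projection used in [1].

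### C. WOR Systems

For $q>1$, the systems above have identically zero outputs. We now remove this feature, in a way that will also serve Section V.

Let $\Gamma=\operatorname{diag}(f_{s_1},\dots,f_{s_m})$, which has $m+k+1$ rows, and define a unimodular matrix $V$ as follows.

- If $2m$ does not divide $k+1$, take $(s_1,\dots,s_m)=(k+1,0,\dots,0)$ and $V=I$.
- If $2m$ divides $k+1$, take every $s_i$ equal to the even number $s=(k+1)/m$. Obtain $V$ from the identity by replacing the first row of each diagonal block with the coefficients of the binary form $(w_1^2-(\zeta-2)w_1w_2+w_2^2)^{s/2}$. Then $V$ is unit triangular. By (4), the first entry of each block of $V\Gamma$ equals $1$.

Let $W$ be the $p\times p$ matrix whose $i$-th row is the $(i-1)$-th derivative of $(1,\zeta,\dots,\zeta^{p-1})$. It is triangular and unimodular. Define
$$U=\operatorname{diag}(I_{q-1},V^{-1})\,W,\qquad \Phi=U^{-1}\begin{bmatrix}0\\ \Gamma\end{bmatrix},\qquad G=\zeta\Phi. \tag{10}$$
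The matrix $U$ does not depend on $e$, and $U$ and $U^{-1}$ have degree $O(1)$. The matrix $\Phi$ has full column rank on all of $\mathbb C$, and its column degrees sum to at most $(k+1)e+O(1)$. Hence $G$ has order at most $(k+1)e+O(1)$.

**Lemma 3.** *There is an integer $c_0=O(1)$ such that the following holds for all large $e$, with $T=2e-c_0$. System (10) is WOR. For every mask of dimension $q$, there is a polynomial vector $a$ with coefficients in $\mathscr D$ such that*
$$y(t-j)=\mathcal L(\zeta^ja),\qquad0\le j<T, \tag{11}$$
*is a segment. Both $a$ and the $q$-th entry $\omega$ of $Wa$ are nonzero, have degree at most $c_0$, and depend continuously on $D$.*

*Proof.* For a parity check $r$, split $rU^{-1}=(r',r'')$ after the first $q-1$ entries. Then $r''\Gamma=0$ and $\deg r''\le\deg r+O(1)$.

Suppose $r$ is constant. For large $e$ we have $\deg r''<e$, so $r''=0$ by minimality of the rows (5). Hence $r$ annihilates the last column of $W^{-1}$. That column lists the coefficients in $w$ of $(w-\zeta)^{p-1}/(p-1)!$, which are linearly independent polynomials in $\zeta$. Thus $r=0$, and the system is WOR.

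The first $q$ rows of $WD$ form the Wronskian matrix of $q$ independent polynomials. Its determinant $\omega$ is therefore nonzero. Let $b$ be the last column of its adjugate, and put $a=Db$. The first $q$ entries of $Wa$ are $(0,\dots,0,\omega)$. So $a\ne0$ and $Ua=\operatorname{col}(0,a'')$ with $\deg a''=O(1)$. The claims on degree and continuity are immediate.

If $r$ is a parity check of degree less than $T$, expand $r''$ in the rows (5). Then $ra=r''a''$ is a combination of $P_e$ and $P_{e-1}$ with coefficients of degree at most $T-e+O(1)$. For a suitable $c_0$, this is at most $e-2$. By (3), $\mathcal L(ra)=0$, and Lemma 1 applies. ∎

**Corollary 1.** *For all large $n$, there is a stable minimal WOR system of order at most $n$ for which every mask of dimension $p-m-k$ has $\tau(\mathscr D)\ge T^*-O(1)$.*

*Proof.* For large $e$, the segment (11) is nonzero, because $\mathcal L(a^\top a)>0$ is a linear function of its first $c_0+1$ samples. Choose $e=n/(k+1)-O(1)$, and note that $T^*\le 2n/(k+1)+1$. ∎

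### D. Illustrating Example

Let $m=1$, $p=5$, $k=3$ and $n=13$. A count of equations suggests a window of $12/3=4$ samples, whereas $T^*=6$. Take $e=3$ and $G=\zeta f_4$, with
$$P_2=\zeta^2-4\zeta+3,\qquad P_3=\zeta^3-6\zeta^2+10\zeta-4 .$$
The first five moments of $\mathcal L$ are the Catalan numbers $1,2,5,14,42$. They annihilate $P_2$, $\zeta P_2$, $P_3$ and $\zeta P_3$. For *every* $a\in\mathbb R^5$, the system can thus produce the consecutive outputs $42a,\,14a,\,5a,\,2a,\,a$. Whichever direction is masked, the disturbance can cancel five consecutive nonzero outputs.

## V. The Noise Gain

### A. Properties of One-Dimensional Masks

We need quantitative versions of the first claim of Lemma 2. They are proved in the Appendix. In both, $0<\varepsilon\le1$ and $g$ is a Gaussian vector in $\mathbb R^h$, with $h=O(1)$.

**Lemma 4.** *Let $\varphi_1,\varphi_2\in\mathbb C[\zeta,z_1,\dots,z_h]$ be nonzero and coprime, of degree $O(n)$ in $\zeta$ and $O(1)$ in $z$. Let $Z$ be the set of $z\in\mathbb C^h$ for which $\varphi_1(\cdot,z)$ and $\varphi_2(\cdot,z)$ have a common root. Then $\Pr[\operatorname{dist}(g,Z)<\varepsilon]\lesssim n\varepsilon$.*

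**Lemma 5.** *Let $E(\zeta)$ be a complex polynomial matrix with $h$ columns, $O(1)$ rows and degree $O(n)$. With probability $1-O(n\varepsilon)$,*
$$|E(\lambda)g|\gtrsim\varepsilon\,\sigma_2(E(\lambda))\quad\text{for all }\lambda\in\mathbb C .$$

**Proposition 3.** *Let $p=m+k+1$ and $\theta\in(0,1)$, and let $a$ be uniform on the unit sphere. With probability at least $1-\theta$, there is a row $\Psi\in RH_\infty$ with*
$$\Psi G=0,\qquad\Psi a=1,\qquad\|\Psi\|_\infty\lesssim n^5\beta^{2/(k+1)},$$
*where the constant depends only on $p$ and $\theta$.*

*Proof.* We work with a Gaussian $a$ and rescale at the end. Let $\xi\in\mathbb C^{k+1}$ have Gaussian real and imaginary parts, independent of each other and of $a$. Except with probability $\theta/2$, we have $|a|,|\xi|\lesssim1$. Each further event discarded below has probability $O(n\varepsilon)$. We take $\varepsilon$ to be a small constant times $1/n$, so that their total probability is at most $\theta/2$.

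*Step 1: normalization.* On the unit circle, $MM^*$ is a positive definite trigonometric polynomial of degree at most $n$. By the matrix Fejér–Riesz theorem [14], it equals $SS^*$, where $S$ is a polynomial matrix of degree at most $n$ that is invertible on the closed disc. Put $\hat M=S^{-1}M$. Its entries have a common denominator and degrees $O(n)$, and $\hat M\hat M^*=I$ on the circle.

Take a minimal basis $\Phi$ in Definition 3. Since $M\Phi=0$, the maximal minors of $M$ are proportional, up to signs, to the complementary minors of $\Phi$. Neither family has a common zero, so the factor is constant.

Write $\sigma_i=\sigma_i(\hat M(\lambda))$. Then $\sigma_1\cdots\sigma_{k+1}$ is a constant multiple of $|\pi(\lambda)|/|\det S(\lambda)|$, and it equals $1$ on the circle. As $\log|\det S|$ is harmonic, this product is at least $1/\beta$ in the disc. Hence
$$\sigma_1\sigma_2\ge\beta^{-2/(k+1)}. \tag{12}$$

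*Step 2: a product bound.* Define
$$v=\hat Ma,\qquad Y=\xi^\top\hat M,\qquad X=\xi^\top v=Ya .$$
After clearing denominators, apply Lemma 5 to $\hat M$, to $[\hat M^\top\ \ \mathrm i\hat M^\top]$, and to the block-diagonal matrix formed by these two. The last matrix has second singular value at least $\sigma_1$. On the closed disc, we obtain
$$\min(|v|,|Y|)\gtrsim\varepsilon\sigma_2,\qquad\max(|v|,|Y|)\gtrsim\varepsilon\sigma_1 .$$
In particular, $|v|\gtrsim\varepsilon$ on the circle. By (12), on the disc,
$$|v|\,|Y|\gtrsim\varepsilon^2\beta^{-2/(k+1)}. \tag{13}$$

*Step 3: $X$ is not small on the circle.* Fix $j$ with $v_j\not\equiv0$, and condition on $a$ and on the entries of $\xi$ other than $\xi_j$. Then $X/v_j=\xi_j-\chi$ for a fixed rational function $\chi$ of degree $O(n)$. Let $\tilde\chi$ be the rational function equal to $\overline\chi$ on the circle.

The reduced numerators of $z_1+\mathrm iz_2-\chi(\zeta)$ and $z_1-\mathrm iz_2-\tilde\chi(\zeta)$ are irreducible and not proportional. They have a common root whenever $z$ is real and $z_1+\mathrm iz_2$ is a value of $\chi$ on the circle. By Lemma 4, we may assume $|\xi_j-\chi|\ge\varepsilon$ on the circle. Doing this for each $j$ gives
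$$|X|\ge\varepsilon\max_j|v_j|\gtrsim\varepsilon^2\qquad\text{on }|\zeta|=1. \tag{14}$$

*Step 4: $X'$ is not small at the zeros of $X$.* For $Y_j\not\equiv0$, the function $\psi_j=X/Y_j$ is $a_j$ plus a rational function of degree $O(n)$ that does not depend on $a_j$. If it is nonconstant, it has $O(n)$ critical values on the Riemann sphere, and $a_j$ translates the finite ones. We may therefore assume that none has modulus less than $\varepsilon$.

On the circle, $|Y|=|\xi|$, so $|\psi_j|\gtrsim\varepsilon^2$ by (14). Thus there is a disc $\Omega$ about $0$, of radius $\gtrsim\varepsilon^2$, that contains no critical value of $\psi_j$ and no value taken by $\psi_j$ on the circle.

Let $\lambda$ be a zero of $X$ in the unit disc. By (13), $Y(\lambda)\ne0$. Choose $j$ maximizing $|Y_j(\lambda)|$. Then $\psi_j(\lambda)=0$, and $\psi_j$ is nonconstant because $X\not\equiv0$. It has a holomorphic inverse branch on $\Omega$ sending $0$ to $\lambda$. This branch avoids the unit circle, so it maps into the unit disc. The Schwarz–Pick lemma gives
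$$(1-|\lambda|^2)\,|X'(\lambda)|\gtrsim\varepsilon^2|Y(\lambda)|. \tag{15}$$

*Step 5: the filter.* Let $\lambda_i$ be the $O(n)$ zeros of $X$ in the disc. They are simple by (15). With $b_i=(\zeta-\lambda_i)/(1-\bar\lambda_i\zeta)$, define the rows
$$R=\sum_i\frac{v(\lambda_i)^*}{(1-|\lambda_i|^2)\,X'(\lambda_i)\,|v(\lambda_i)|^2\;b_i},\qquad c=XR+\Big(\frac1X-Rv\Big)\xi^\top .$$
The functions $1/X$ and $Rv$ have the same residue at each $\lambda_i$, and $X$ cancels the poles of $R$. Hence $c$ is analytic on the closed disc. Since $\xi^\top v=X$, we have $cv=1$.

On the circle, $|b_i|=1$. So (13) and (15) give $|R|\lesssim n\varepsilon^{-4}\beta^{2/(k+1)}$. By (14), the same bound holds for $|c|$.

The row $\Psi=c\hat M$ satisfies the two required equations and the norm bound. Averaging it with $\overline{\Psi(\bar\zeta)}$ makes it real without increasing its norm. Finally, replace $a$ by $a/|a|$ and $\Psi$ by $|a|\Psi$. ∎

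### B. Design of $\mathscr D$

**Theorem 2.** *Let $1\le k<p-m$. For every system of order $n$, a uniformly random mask of dimension $p-m-k$ satisfies, with probability at least $1/2$,*
$$\gamma_0(\mathscr D)\lesssim n^{m+5}\beta^{2/(k+1)}.$$
*If the system is stable and $\kappa<\infty$, the same masks satisfy*
$$\kappa_0(\mathscr D)\lesssim n^{m+5}\kappa^{1+2m/(k+1)}.$$

*Proof.* We use (8). We first bound the index $\beta'$ of $(N'C,A,B)$. Let $\Phi$ be a minimal basis of the column space of $G$. Its degree is at most $n$.

Consider two different $m\times m$ minors of $N'\Phi(\zeta)$ as polynomials in $(\zeta,N')$. For each $\lambda$, the map $N'\mapsto N'\Phi(\lambda)$ on complex matrices is onto. The common zero set of the two minors therefore has codimension two, so they are coprime.

By Lemma 4, with probability $1-O(n\varepsilon)$, no complex perturbation of $N'$ of Frobenius norm less than $\varepsilon$ annihilates a nonzero vector of any $\operatorname{Im}\Phi(\lambda)$. Then $|N'w|\ge\varepsilon|w|$ on each of these spaces. The vector $\pi'$ of minors of $N'\Phi$ thus satisfies
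$$\varepsilon^m|\pi|\le|\pi'|\le\|N'\|^m|\pi| .$$
Taking $\varepsilon$ to be a small constant times $1/n$, we obtain $\beta'\lesssim n^m\beta$, except with probability $1/(8p)$.

Apply Proposition 3 to $(N'C,A,B)$ with $\theta=1/(8p)$. The row $\Psi Q^\top$ has last entry $1$ and annihilates $QN'G$. By (8), for each $i$ and except with probability $1/(4p)$, there is a row $H_i\in RH_\infty$ with
$$\rho_iG=H_iNG,\qquad\|H_i\|_\infty\lesssim n^5(n^m\beta)^{2/(k+1)}\le n^{m+5}\beta^{2/(k+1)}.$$

Let $K=\operatorname{col}(\rho_1,\dots,\rho_p)$. Except with probability $1/4$, we have $\|N\|,\|K^{-1}\|\lesssim1$. The filter
$$H=K^{-1}\operatorname{col}(H_1,\dots,H_p)\,N$$
satisfies $HG=G$ and $HD=0$, which proves the first claim.

If $FG=\zeta I$, then $FH$ is admissible for $\kappa_0(\mathscr D)$. Hence $\kappa_0(\mathscr D)\le\kappa\,\gamma_0(\mathscr D)$, and (6) gives the second claim. ∎

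### C. Optimality of the Exponents

**Theorem 3.** *Fix $m$, $p$, $1\le k<p-m$, a delay $\ell\ge0$, and $0<\delta<2/(k+1)$. There are stable minimal WOR systems $G_\eta$, $0<\eta<1$, all of the same order, with the following properties as $\eta\to0$. The infima are over all masks of dimension $p-m-k$.*

*(a) $\ \inf_{\mathscr D}\gamma_\ell(\mathscr D)\big/\beta^{\,2/(k+1)-\delta}\to\infty$.*

*(b) If $2m$ divides $k+1$, then $\kappa<\infty$ and $\ \inf_{\mathscr D}\kappa_\ell(\mathscr D)\big/\kappa^{\,1+2m/(k+1)-\delta}\to\infty$.*

*Proof.* Take $\Phi$ from (10), with $e$ large, and put
$$G_\eta(\zeta)=\zeta\,\Phi(\zeta/\eta).$$
These FIR systems are WOR and have the same order as (10). Below, $c,c'>0$ denote constants that may depend on $p$, $e$ and $\ell$, but not on $\eta$ or $\mathscr D$. The terms $O(1)$ still depend only on $p$.

(a) The vector $\pi$ of minors of $\Phi$ is a polynomial vector without zeros, so $|\pi|\ge c$ on $\mathbb C$. Its degree is at most $(k+1)e+O(1)$. The index of $G_\eta$ therefore satisfies
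$$\beta\le c'\eta^{-(k+1)e-O(1)}. \tag{16}$$

Fix a mask, and take the segment (11), of length $T=2e-c_0$. The orthonormal matrices $D$ form a compact set, so this segment is bounded uniformly in $D$. By controllability, for a fixed large $t$, the linear map from inputs to the last $T$ samples of a trajectory from rest on $[0,t]$ is onto $\mathscr B_T$. A fixed right inverse gives a trajectory $(u,y)$ of (10) that ends in (11) and is bounded uniformly in $D$.

The rescaled signals
$$y_\eta(i)=\eta^{\,t-i}y(i),\qquad u_\eta(i)=\eta^{\,t-1-i}u(i)$$
form a trajectory of $G_\eta$ from rest. Let $y_\eta^\perp$ be the component of $y_\eta$ orthogonal to $\mathscr D$. Its last $T$ samples vanish, so
$$\|y_\eta^\perp\|_{[0,t]}\le c'\eta^{T}. \tag{17}$$

Write $a=\sum_{i\le c_0}a_i\zeta^i$. For $e$ large, we have $\ell+c_0+p\le T$, and
$$\sum_{i\le c_0}a_i^\top y(t-\ell-i)=\mathcal L(\zeta^\ell a^\top a)\ge c .$$
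The inequality is uniform in $D$ by positivity and compactness. Hence
$$\|y_\eta\|_{[0,t-\ell]}\ge c\,\eta^{\ell+c_0}. \tag{18}$$

Every filter $H$ admissible for $\gamma_\ell$ satisfies $Hy_\eta^\perp=Hy_\eta=\zeta^\ell y_\eta$. By causality, (17) and (18),
$$\gamma_\ell(\mathscr D)\ge c\,\eta^{-(2e-2c_0-\ell)}. \tag{19}$$
The ratio of the exponents in (19) and (16) tends to $2/(k+1)$ as $e\to\infty$. Fix $e$ so large that it exceeds $2/(k+1)-\delta$, and let $\eta\to0$.

(b) Here $s=(k+1)/m$ is even, and $W\Phi=\operatorname{col}(0,V\Gamma)$ contains the rows of $I_m$. The corresponding $m$ rows of $W(\zeta/\eta)$ form a filter $F$ with $FG_\eta=\zeta I$ and $\|F\|_\infty\le c'\eta^{-p}$.

Since $U$ and $U^{-1}$ have degree $O(1)$, we have $|\deg\Phi-se|=O(1)$. Also, $\|G_\eta\|_\infty$ lies between constant multiples of $\eta^{-\deg\Phi}$. Thus
$$\kappa\le c'\eta^{-se-O(1)}.$$

The $q$-th row of $W\Phi$ is $(1,0,\dots,0)$. Applying the $q$-th row of $W$ to the trajectory from part (a) gives
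$$u_1(t-1-j)=\mathcal L(\zeta^j\omega),\qquad 0\le j\le T-p .$$
Since $\mathcal L(\zeta^\ell\omega^2)\ge c$, the argument for (18) yields $\|u_\eta\|_{[0,t-1-\ell]}\ge c\,\eta^{\ell+c_0}$.

Every filter admissible for $\kappa_\ell$ maps $y_\eta^\perp$ to $\zeta^{1+\ell}u_\eta$. By (17), its norm is at least $c\,\eta^{-(2e-2c_0-\ell)}$. Multiplying by $\|G_\eta\|_\infty$ gives
$$\kappa_\ell(\mathscr D)\ge c\,\eta^{-(s+2)e+\ell+O(1)}.$$
The ratio of this exponent to that in the bound on $\kappa$ tends to $(s+2)/s=1+2m/(k+1)$. We conclude as in (a). ∎

**Remark 2.** With one input and one spare output, the optimal worst-case exponent of $\kappa$ is $2$. In this sense, masking can square the condition number, whichever mask is chosen.

**Remark 3.** The bound (19) also holds for nonlinear and time-varying decoders. Suppose a decoder's error on $[0,t-\ell]$ is at most $\gamma$ times the noise on $[0,t]$, in $\ell_2$ norm, for all trajectories from rest and all disturbances. It must return zero when it receives zero. It also receives zero when the output is $y_\eta$, the noise is $-y_\eta^\perp$, and the disturbance cancels the remainder. Then (17) and (18) bound $\gamma$ from below.

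## VI. Conclusions and Future Work

We have quantified the cost of constant output allocation with $k\ge1$ spare outputs, for controllable, left-invertible discrete-time systems. The worst-case window grows like $2n/(k+1)$, and the optimal exponent of $\beta$ in the causal noise gain is $2/(k+1)$. A random mask, drawn without knowledge of the system, achieves both. Systems built from two consecutive Chebyshev polynomials show that no design of the mask improves either in the worst case.

Three questions remain open. We do not claim that the factor $n^{m+5}$ is optimal. The exponent of $\kappa$ is shown to be optimal only when $2m$ divides $k+1$. For WOR systems with $q>1$, the worst-case window is determined only up to an additive constant depending on $p$.

## Appendix

### A. Proof of Lemma 4

The proof is a standard packing argument. It uses two classical facts about a complex hypersurface $Z'\subset\mathbb C^h$ [15].

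- *Lelong's inequality.* The $(2h-2)$-dimensional volume of $Z'$ in a ball of radius $\varepsilon$ centered on $Z'$ is $\gtrsim\varepsilon^{2h-2}$.
- *Wirtinger's formula.* The volume of an open part of $Z'$ is the sum of the volumes of its projections on the $h$ coordinate hyperplanes, counted with multiplicity.

For $h=1$, volume means cardinality.

The set $Z$ lies in the zero set $Z'$ of a nonzero polynomial of degree $O(n)$. Indeed, take the resultant of $\varphi_1,\varphi_2$ in $\zeta$, or one of the $\varphi_i$ if it does not involve $\zeta$.

Fix a unit cube in $\mathbb R^h$, and call its points at distance less than $\varepsilon$ from $Z'$ *bad*. Choose a maximal $4\varepsilon$-separated set of bad points, of size $J$. Within $\varepsilon$ of each, choose a point of $Z'$. The open balls of radius $\varepsilon$ about these points are disjoint. They lie in a product of $h$ rectangles in $\mathbb C$, each of area $O(\varepsilon)$.

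By Lelong's inequality, the volume of $Z'$ in this product is $\gtrsim J\varepsilon^{2h-2}$. Each coordinate projection of $Z'$ has multiplicity $O(n)$ almost everywhere, so by Wirtinger's formula the volume is $\lesssim n\varepsilon^{h-1}$. Hence $J\lesssim n\varepsilon^{1-h}$.

By maximality, the bad points have Lebesgue measure $\lesssim J\varepsilon^h\lesssim n\varepsilon$. Summing over lattice cubes, each weighted by the maximum of the Gaussian density on it, proves the lemma. ∎

### B. Proof of Lemma 5

Let $E_0$ be a two-row submatrix of $E$ of rank two over $\mathbb C(\zeta)$, and let $E_1$ be a minimal basis of its row space. Then $E_1$ has degree $O(n)$ and rank two at every $\lambda\in\mathbb C$. The two entries of $E_1(\zeta)z$ vanish together on a set of codimension two, so they are coprime.

By Lemma 4, with probability $1-O(n\varepsilon)$,
$$\operatorname{dist}\big(g,\operatorname{Ker}E_1(\lambda)\big)\ge\varepsilon\quad\text{for all }\lambda .$$
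Wherever $E_0(\lambda)$ has rank two, its kernel equals that of $E_1(\lambda)$. Hence
$$|E_0(\lambda)g|\ge\varepsilon\,\sigma_2(E_0(\lambda)).$$
This inequality is trivial at points of lower rank, and for submatrices of lower rank over $\mathbb C(\zeta)$. By a union bound, it holds for all two-row submatrices at once.

For each $\lambda$, the Cauchy–Binet formula gives a two-row submatrix with
$$\sigma_1(E_0(\lambda))\,\sigma_2(E_0(\lambda))\gtrsim\sigma_1(E(\lambda))\,\sigma_2(E(\lambda)).$$
Since $\sigma_1(E_0(\lambda))\le\sigma_1(E(\lambda))$, it follows that $\sigma_2(E_0(\lambda))\gtrsim\sigma_2(E(\lambda))$. Finally, $|E(\lambda)g|\ge|E_0(\lambda)g|$. ∎
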